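# The cost of autonomy for interpolation in planar neural ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sufficiently wide neural ODE interpolates any admissible finite dataset with constant controls. We ask how large the Lipschitz constant of such an autonomous field must be for typical data, and we answer the question in the plane. For $N$ inputs and $N$ targets sampled independently and uniformly from one square, the least possible constant is of order $N$. If inputs and targets are sampled from two separated squares, it is of order $N/\log N$.

In both cases, one switch in time lowers the cost to order $\log N$. This order is optimal and is attained by a ReLU network of width $2N+1$. A single switch therefore yields an exponential gain that no amount of width can replace.

**Keywords:** Neural ODEs, depth, simultaneous controllability, Lipschitz constant, Poincaré–Bendixson theory, Riesz products.

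## 1. Introduction

A residual network adds to its state, at each layer, the output of a shallow network. Its continuous-time counterpart [3] is the neural ODE

$$
\dot{\mathbf x}=\sum_{i=1}^p\mathbf w_i(t)\,\sigma\big(\mathbf a_i(t)\cdot\mathbf x+b_i(t)\big),\qquad t\in(0,T), \tag{1.1}
$$

where $\sigma(z)=\max\{z,0\}$. The number $p$ is the width. For piecewise constant controls with $L$ switches, the depth is $L+1$. A flow *interpolates* a dataset $\mathcal D=\{(\mathbf x_n,\mathbf y_n)\}_{n=1}^N$ if its time-$T$ map sends every $\mathbf x_n$ to $\mathbf y_n$.

Building on [13], Álvarez-López, Hadj Slimane and Zuazua [1] proved that $2\lceil N/p\rceil-1$ switches suffice. In their construction, width removes every switch but the last. For $L=0$, they approximate a Lipschitz interpolating field by a network. Their error estimate [1, Theorem 7] involves the Grönwall factor $\exp(L_0T)$, where $L_0$ is the infimum of the Lipschitz constants of all autonomous interpolating fields. They propose finding the best such field, but do not estimate $L_0$.

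Exact interpolation has since been obtained for semi-autonomous fields [2], and for autonomous ReLU fields by Liu, Lü and Zuazua [10]. For the data considered below, [10, Theorem 2.10] bounds a normalized weight norm by $e^{O(N\log N)}$. Lower bounds based on the distortion of distances give only the order $\log N$. This leaves open a basic question:

*How large is $L_0$ for a typical dataset, and how much does one switch save when the width is unlimited?*

We work in the plane, where the trajectories of an autonomous field obstruct one another. Let $Q=[0,1]^2$. All data points are independent, the inputs are uniform in $Q$, and the targets are uniform in a square $Q'$. We consider two models.

**Mixed clouds.** Here $Q'=Q$. This is an instance of the sampling model in [1, Proposition 4].

**Separated clouds.** Here $Q'=Q+2\mathbf e_2$.

We obtain matching upper and lower bounds for the time integral of the Lipschitz constant:

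| | Mixed clouds | Separated clouds |
|---|---|---|
| $L=0$ | $\Theta(N)$ | $\Theta(N/\log N)$ |
| $L\ge1$ | $\Theta(\log N)$ | $\Theta(\log N)$ |

The closest geometric results concern disjoint curves with prescribed endpoints. Liebling et al. [9] route such curves along a common tour, and show that the optimal total length in a square is of order $N^{3/2}$ in the worst case. Pach and Wenger [12] and Gordon [4] prove quadratic lower bounds on the number of bends. We borrow from this literature both the common tour and the use of expansion against planarity. However, an average length of $\sqrt N$ accounts for neither autonomous rate in the table. Those rates reflect the requirement that all curves belong to one Lipschitz flow.

### 1.1. Roadmap

Section 2 states the results, first without switches and then with one. Section 3 discusses their consequences and some open questions. Section 4 contains the proofs.

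### 1.2. Notation

- Vectors are bold, and superscripts denote their coordinates. A generic point is also written $\mathbf z=(\xi,\zeta)$.
- The area of a planar set $A$ is $|A|$.
- The letters $c,C$ denote positive absolute constants, which may change between occurrences.
- *With high probability* (w.h.p.) means with probability tending to one as $N\to\infty$. In probabilistic arguments, $N$ is assumed large.

## 2. Main results

### 2.1. Autonomous control

**Problem-Definition.** Given $L\ge0$, estimate

$$
\Lambda_L(\mathcal D):=\inf\int_0^T\operatorname{Lip}\big(\mathbf V(t,\cdot)\big)\,dt,
$$

where the infimum runs over all fields that interpolate $\mathcal D$, are globally Lipschitz in space, and are piecewise constant in time with at most $L$ switches.

This quantity does not depend on $T$, and $\Lambda_0=L_0T$. Equivalently, $\Lambda_0$ is the infimum of the times in which a $1$-Lipschitz autonomous field can interpolate $\mathcal D$.

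**Theorem 1.** *For mixed clouds, w.h.p.,*

$$cN\le\Lambda_0(\mathcal D)\le CN.$$

For the lower bound, we divide $Q$ into order $N$ cells and show that some trajectory meets a fixed fraction of them. To do so quickly, it must return close to its own past. Each return creates a Jordan curve that can be crossed in only one direction, and mixed data allow such a curve to cut off very little area. For the upper bound, we run $N$ parallel lanes along a tour of the data.

When the clouds are separated, a one-way curve can enclose the inputs and exclude the targets. Spirals then become available, and they save exactly one logarithm.

**Theorem 2.** *For separated clouds, w.h.p.,*

$$c\,\frac N{\log N}\le\Lambda_0(\mathcal D)\le C\,\frac N{\log N}.$$

The construction uses a spiral with order $N/\log N$ turns, each carrying $N$ lanes. The lanes must be bent by about $(\log N)/N$ to pass through their assigned points. We achieve this with a bounded mixed derivative by superposing bumps of order $\log N$ different aspect ratios. The lower bound shows that much larger bends cannot be prescribed independently.

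*Remark 1.* The superposition uses the Riesz products of Haar functions introduced by Halász in discrepancy theory [5]. The lower bound draws on the relation between mixed smoothness, entropy and the Brownian sheet [7, 14], in the form of a PAC-Bayesian argument [11].

### 2.2. Control with one switch

Define the total weight of a control in (1.1) by

$$\mathcal W:=\int_0^T\sum_{i=1}^p|\mathbf w_i(t)|\,|\mathbf a_i(t)|\,dt .$$

It dominates the time integral of the Lipschitz constant.

**Theorem 3.** *Let $\mathcal D\subset[0,3]^2\times[0,3]^2$ and $0<\delta\le1/2$. Assume that*

$$|x_n^{(1)}-x_m^{(1)}|\ge\delta\quad\text{and}\quad|y_n^{(2)}-y_m^{(2)}|\ge\delta\qquad(n\ne m).$$

*Then (1.1) interpolates $\mathcal D$ with $L=1$, $p=2N+1$ and $\mathcal W\le C\log(1/\delta)$. For both random models, w.h.p.,*

$$c\log N\le\Lambda_L(\mathcal D)\le C\log N\qquad\text{for all }L\ge1 .$$

Combining the three theorems gives a separation between depth and width.

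**Corollary 4.** *W.h.p., every constant control that interpolates $\mathcal D$, whatever its width, satisfies $\mathcal W\ge cN$ for mixed clouds and $\mathcal W\ge cN/\log N$ for separated clouds. With one switch, $\mathcal W\le C\log N$ is attained at width $2N+1$.*

## 3. Discussion

### 3.1. Conclusions

Width can replace depth as far as the existence of an interpolating control is concerned. In the plane, it cannot do so at a comparable cost. The first switch reduces the cost exponentially, and all further switches together save at most a constant factor.

The factor $\exp(L_0T)$ from [1] is $e^{\Theta(N)}$ for mixed clouds and $e^{\Theta(N/\log N)}$ for separated clouds. Our lower bounds use only Lipschitz continuity, so they also cover autonomous fields given by deep networks or by other activations.

### 3.2. Open questions

**1. Leading constants.** Do $\Lambda_0/N$ and $\Lambda_0\log N/N$ converge in probability in the respective models?

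**2. Autonomous weights.** The upper bounds in Theorems 1 and 2 concern Lipschitz fields, as does the definition of $L_0$. We do not know whether constant ReLU controls attain the same orders for $\mathcal W$.

**3. Other distributions.** Which pairs of smooth densities have cost of order $N$, and which have cost of order $N/\log N$?

## 4. Proofs

### 4.1. Basic dynamics

We use three standard facts about autonomous Lipschitz fields.

1. If $\mathbf V$ is $1$-Lipschitz, its trajectories satisfy $|\ddot\gamma|\le|\dot\gamma|$ almost everywhere. In one unit of time, the speed changes by a factor of at most $e$, and the direction turns by at most one radian.

2. Let $t<t'$ be consecutive times at which a trajectory $\gamma$ meets a closed segment transversal to $\mathbf V$. The arc $\gamma([t,t'])$ and the segment $[\gamma(t),\gamma(t')]$ form a Jordan curve, which we call a *loop* of duration $t'-t$. Its sides can be labeled $U^-,U^+$ so that no trajectory goes from $U^+$ to $U^-$. If $\gamma$ is not periodic, it lies in $U^-$ before $t$ and in $U^+$ after $t'$. A periodic orbit meets each transversal segment in at most one point. See [6, Chapter VII].

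3. A bounded Lipschitz field on a subset of the plane extends to the plane with the same bounds. This follows from Kirszbraun's theorem and projection onto a disc.

The first lemma lets us ignore arrival times when constructing trajectories.

**Lemma 5.** *Suppose $\|\mathbf V\|_\infty+\operatorname{Lip}(\mathbf V)\le C$, and let $\gamma_n$ be trajectories from $\mathbf x_n$ to $\mathbf y_n$ of positive durations at most $\tau$. Let $\mathbf q_n\in\gamma_n$ be at distance at least $2\delta$ from the other trajectories, where $0<\delta\le1/2$. Assume that, for all $r\le1$, each $\gamma_n$ spends time at most $C(r+\tau r^2)$ within distance $r$ of $E=\{\mathbf q_1,\dots,\mathbf q_N\}$. Then*

$$\Lambda_0(\mathcal D)\le C\big(\tau+\log(1/\delta)\big).$$

*Proof.* Given $g_1,\dots,g_N\in(0,\delta]$, set $\lambda(\mathbf z)=\max\{|\mathbf z-\mathbf q_n|,g_n\}$ if $|\mathbf z-\mathbf q_n|\le\delta$. Elsewhere, set $\lambda=\min\{1,\operatorname{dist}(\cdot,E)\}$. The field $\lambda\mathbf V$ is $C$-Lipschitz and has the same orbits as $\mathbf V$.

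Its travel time along $\gamma_n$ is $\int dt/\lambda(\gamma_n(t))$. This depends continuously on $g_n$ and not on the other parameters. It tends to infinity as $g_n\to0$, because $\mathbf V$ is bounded. For $g_n=\delta$, summing over dyadic distances to $E$ bounds it by $C(\tau+\log(1/\delta))$. We choose each $g_n$ so that the travel time equals this bound. ∎

A *tiling* is a finite family of disjoint Borel sets, each contained in $Q$ or $Q'$, that covers the data and almost all of $Q\cup Q'$. It is *$\varepsilon$-uniform* if

$$
\Big|\frac1N\#\{n:\mathbf x_n\in A,\ \mathbf y_n\in B\}-|A||B|\Big|\le\varepsilon \tag{4.1}
$$

for all unions of tiles $A\subset Q$ and $B\subset Q'$. By Hoeffding's inequality, a fixed tiling with $k$ tiles fails this condition with probability at most

$$2\cdot4^ke^{-2\varepsilon^2N}. \tag{4.2}$$

We also need Lee's separator theorem [8, Theorem 1.1]. If the intersection graph of finitely many path-connected planar sets has $m$ edges, one can delete at most $C\sqrt m$ vertices so that each remaining component has at most two thirds of the original vertices.

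**Lemma 6.** *There is an absolute constant $\varepsilon\in(0,10^{-13})$ with the following property. Consider an $\varepsilon$-uniform tiling whose tiles have area at most $\alpha$. Suppose each tile $P$ lies in an open connected set $\widehat P$ of diameter at most $\varepsilon$. Let $G$ be a union of tiles that omits area at most $10^{-3}$. If an autonomous Lipschitz field interpolates $\mathcal D$ in time $T$, then some trajectory of duration $T$ meets $\widehat P$ for more than $\varepsilon/\alpha$ tiles $P\subset G$.*

*Proof.* Suppose not. Let $P_n,P_n'$ be the tiles of $\mathbf x_n,\mathbf y_n$. Orbits have zero area. By perturbing the initial points, we obtain pairwise disjoint trajectories $\gamma_n$ of duration $T$ from $\widehat P_n$ to $\widehat P_n'$.

By (4.1), the tiles containing more than $2\alpha N$ inputs contain at most $2\varepsilon N$ inputs in total. The same holds for targets. Discard the corresponding pairs, and those with an endpoint outside $G$. At most $N/200$ pairs are discarded.

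Consider the intersection graph of the remaining sets $\gamma_n\cup\widehat P_n\cup\widehat P_n'$. The tiles whose enlargements meet a given $\widehat P$ lie in a disc of radius $2\varepsilon$. By (4.1), they contain at most $4\varepsilon N$ data points. Intersections between enlargements therefore give at most $8\varepsilon N^2$ edges. Intersections of arcs with enlargements give at most $N(\varepsilon/\alpha)4\alpha N=4\varepsilon N^2$ edges.

For small $\varepsilon$, there is thus a separator of at most $N/200$ vertices. The remaining components can be arranged in two groups, each with at least $0.3N$ pairs. Let $A$ be the union of the input tiles of the first group, and $B$ the union of the target tiles of the second. By (4.1), both have area at least $0.3-\varepsilon$, and more than $N/100$ pairs go from $A$ to $B$. One of these pairs is neither discarded nor deleted. It connects the two groups, a contradiction. ∎

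From now on, $\varepsilon$ is the constant of Lemma 6.

### 4.2. Proof of Theorem 1

#### Lower bound

Let $R\ge20$ be a large absolute integer. The constants in Steps 1–4 do not depend on $R$. Choose $h$ so that $1/h$ is a multiple of $R$ and

$$\varepsilon^2N/4\le h^{-2}\le\varepsilon^2N/2 .$$

Divide $Q$ into open square *cells* of side $h$, grouped into square *blocks* of side $r=Rh$. By (4.2), the cells form an $\varepsilon$-uniform tiling w.h.p. Assume this, and let a $1$-Lipschitz field $\mathbf V$ interpolate $\mathcal D$ in time $T$.

**Step 1: Expansion.** For a union of cells $A$, let $\mathcal N^+(A)$ be the union of the cells containing a target whose input is in $A$. Define $\mathcal N^-(A)$ by exchanging inputs and targets. With $\eta=10^{-6}$, condition (4.1) gives

$$|A|\ge\eta\quad\Longrightarrow\quad|\mathcal N^\pm(A)|>1-\eta . \tag{4.3}$$

For a block $B$ with center $\mathbf c_B$, let $D_B$ be the disc of radius $3r$ about $\mathbf c_B$. Given a union of cells $Z$, let $G(Z)$ be the union of the blocks with $D_B\subset Q$ and $|D_B\cap Z|\le r^2$. Each point lies in at most $49$ of these discs, so

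$$|Q\setminus G(Z)|\le49|Z|+12r .$$

Consider pairs $(Z^+,Z^-)$ of unions of cells such that, with $Z=Z^+\cup Z^-$,

$$|Z^\pm|\le2\eta,\qquad\big|\mathcal N^\pm(Z^\pm)\cap(G(Z)\setminus Z)\big|\le2|Z^\pm| .$$

The empty pair qualifies. Fix a pair maximizing $|Z^+|+|Z^-|$, and put $G=G(Z)$. By (4.3), we have $|Z^\pm|<\eta$. In particular, $|Q\setminus G|\le10^{-3}$.

Let $A$ be a nonempty union of cells outside $Z$ with $|A|\le\eta$. Adding $A$ to $Z^+$ shrinks $G(Z)\setminus Z$, so it preserves every condition except possibly the one on $\mathcal N^+$. By maximality, that condition must fail. The same reasoning applies to $Z^-$. Hence

$$\big|\mathcal N^\pm(A)\cap(G\setminus Z)\big|\ge2|A| . \tag{4.4}$$

**Step 2: Loops cut off little area.** Let $J$ be a loop with sides $U^\pm$. Let $A^\pm$ be the union of the cells contained in $U^\pm$ and not in $Z$. Let $\Delta$ be the union of the cells of $G$ that meet $J$. Since no trajectory goes from $U^+$ to $U^-$,

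$$\mathcal N^\pm(A^\pm)\cap(G\setminus Z)\subset A^\pm\cup\Delta .$$

Moreover, $\mathcal N^+(A^+)$ is disjoint from $A^-$. By (4.3), one of the sets $A^\pm$ has area less than $\eta$. Applying (4.4) to that set gives

$$\min\{|A^+|,|A^-|\}\le|\Delta| . \tag{4.5}$$

**Step 3: Loops visit few blocks.** A curve *visits* $B$ if it comes within distance $r$ of $\mathbf c_B$. Call $B$ *fast* if $|\mathbf V(\mathbf c_B)|\ge1000r$, and *slow* otherwise. By fact 1, a trajectory of duration $\tau$ visits at most $C(1+\tau)$ slow blocks.

For a fast block, use orthonormal coordinates $(\xi,\zeta)$ centered at $\mathbf c_B$, with the $\xi$-axis along $\mathbf V(\mathbf c_B)$. Within distance $10r$ of the center, trajectories are graphs of slope at most $1/99$. Let $\Sigma_B=\{\xi=0,\ |\zeta|\le4r\}$. A *pass* is an orbit segment over $|\xi|\le4r$ through a point of $\Sigma_B$. The passes cover $D_B$, and each meets at most $CR$ cells of $B$.

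Let $J$ be a loop formed by consecutive crossings $t<t'$ of $\Sigma_B$. Its duration $\tau$ is at least $1$, by fact 1. We claim that

$$J\text{ visits at most }C\tau\text{ blocks of }G. \tag{4.6}$$

Call a block $B'$ *remote* if $|\mathbf c_{B'}-\mathbf c_B|>20r$. If $B'$ is fast and remote, then $J$ crosses $\Sigma_{B'}$ at most once. For periodic orbits, this is part of fact 2. Otherwise, two consecutive crossings during $(t,t')$ would form a loop separating $\gamma(t)$ from $\gamma(t')$. But that loop would miss $\Sigma_B$, which joins these two points.

Suppose $J$ visits $k$ fast remote blocks of $G$. For each such block $B'$, the loop runs through $D_{B'}$ along a single complete pass, contained in $|\zeta|\le1.1r$. The two discs of radius $0.9r$ centered at $(0,\pm2.05r)$ therefore lie on opposite sides of $J$. Each contains cells of total area at least $2r^2$, of which at most $r^2$ belongs to $Z$. Consequently $|A^\pm|\ge kr^2/49$.

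The loop visits at most $C\tau$ blocks that are slow or not remote. Thus (4.5) yields

$$\frac{kr^2}{49}\le|\Delta|\le\frac{Ckr^2}R+C\tau r^2 .$$

For large $R$, this proves (4.6).

**Step 4: Counting cells.** Take any trajectory of duration $T$. Within slow blocks, it meets at most $CR^2(1+T)$ cells. The fast blocks that it meets along at most three passes contribute at most $CRr^{-2}=Ch^{-2}/R$ cells.

Consider any other fast block $B\subset G$. At least two of the passes along which the trajectory meets $B$ are traversed completely. Hence $B$ is visited at an endpoint of a loop whose time interval lies in $[0,T]$. Choose one such interval for each block, and extract a minimal subfamily with the same union. No time belongs to three of the selected intervals, so their lengths sum to at most $2T$. By (4.6), there are at most $CT$ such blocks.

Lemma 6, with $\widehat P=P$, now gives

$$\varepsilon h^{-2}\le Ch^{-2}/R+CR^2(1+T).$$

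Fixing $R$ sufficiently large, we obtain $T\ge cN$.

#### Upper bound

**Step 1: Partition.** Starting from $Q$, repeatedly divide squares into $5\times5$ equal subsquares. Stop when a square is empty, or contains exactly one data point and that point lies in its central subsquare. Call the final squares *leaves*.

Let $j_0=\lceil\log_{25}N\rceil$. A given point is not alone at generation $j_0+i$ with probability at most $2\cdot25^{-i}$. It avoids the central subsquare in the next $i$ generations with probability $(24/25)^i$. Thus the number $S$ of divided squares satisfies $\mathbb ES\le CN$. The maximal generation is at most $C\log N$ w.h.p., and its second moment is at most $C\log^2N$.

Deleting one point changes $S$ by at most twice the maximal generation. The Efron–Stein inequality gives $\operatorname{Var}S\le CN\log^2N$. Hence, w.h.p., $S\le CN$ and the smallest leaf has side $\rho_*\ge N^{-C}$.

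**Step 2: Tour.** Complete $Q$ to a $2\times2$ array by adding three empty unit leaves, and traverse these four squares cyclically. Each square is entered and left at the midpoints of two different sides, called its *ports*.

This structure passes to a $5\times5$ subdivision. Starting at the middle of the left column, the following sequences of moves (up, down, left, right) visit every subsquare once:

$$\mathtt{UURDDDLDRRUUUURRDLDDDRUU},\qquad\mathtt{UURDDDLDRRRRULLUURDRUULL}.$$

They end at the middle of the right column and of the top row, respectively. Symmetry gives the other cases. We obtain a cyclic, depth-first ordering of the leaves in which consecutive leaves share a port.

In a leaf of side $a$, join the ports by a scaled copy of one of finitely many fixed smooth simple arcs through the center. Within distance $a/10$ of the boundary, the arc is to consist only of the two perpendicular segments at the ports. If the leaf contains a data point, move the center to it by a diffeomorphism supported in the middle three fifths of the leaf. After rescaling, these diffeomorphisms can be taken from one compact smooth family.

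The arcs form a smooth Jordan curve $\gamma(s)$, parametrized by arclength. Define the $1$-Lipschitz function

$$\rho(\mathbf z)=\min_{\text{leaves }P}\big(\operatorname{side}(P)+\operatorname{dist}(\mathbf z,P)\big),$$

and write $\rho(s)=\rho(\gamma(s))$. At a port $\mathbf q$, let $a_{\mathbf q}$ be the smaller side of the two adjacent leaves. On the straight segments at $\mathbf q$, the function $\rho$ is comparable to $a_{\mathbf q}+|\mathbf z-\mathbf q|$. On the rest of the arc in a leaf of side $a$, it is comparable to $a$.

A disc of radius $c\rho(s)$ about $\gamma(s)$ therefore either stays in one leaf or meets the curve only in a straight segment. Using cyclic distance between parameters, we get

$$
|\gamma^{(k)}(s)|\le C\rho(s)^{1-k}\quad(k=2,3),\qquad|\gamma(s)-\gamma(s')|\ge c\min\{\rho(s),|s-s'|\}. \tag{4.7}
$$

A leaf contributes at most $C\big(1+\sum_{\mathbf q}\log(a/a_{\mathbf q})\big)$ to $\oint ds/\rho$, where the sum runs over its ports. In a depth-first ordering, the generation differences of consecutive leaves sum to at most twice the number of squares. Hence $\oint ds/\rho\le CN$.

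**Step 3: Lanes.** Let $\boldsymbol\nu(s)$ be a unit normal and $\delta=\rho_*/N^2$. Using one bump in each occupied leaf, choose a smooth function $\phi(s)\in[0,N]$ that equals $n$ at both $\mathbf x_n$ and $\mathbf y_n$ and satisfies $|\phi^{(k)}|\le CN\rho^{-k}$ for $k=1,2$. For $0\le u\le N\delta$, set

$$\mathbf F(s,u)=\gamma(s)+(u-\delta\phi(s))\boldsymbol\nu(s),\qquad\mathbf V(\mathbf F(s,u))=\rho(s)\,\partial_s\mathbf F(s,u).$$

Compare two parameter points $(s,u)$ and $(s',u')$. If $|s-s'|\le c\rho(s)$ with $c$ small, then $D\mathbf F$ stays close to one orthogonal matrix between them, while $\rho\,\partial_s\mathbf F$ has bounded derivatives. Otherwise, (4.7) shows that their images are at distance at least $c'\rho(s)$. Both velocities are then bounded by a constant times that distance. Thus $\mathbf F$ is injective and $\mathbf V$ is bounded and $C$-Lipschitz. Extend it by fact 3.

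The lane $u=n\delta$ is a periodic orbit through $\mathbf x_n$ and $\mathbf y_n$, of period at most $CN$. Let $\mathbf q_n$ be its point at a fixed port between two of the added unit leaves. Travel from $\mathbf x_n$ to $\mathbf y_n$, passing once through $\mathbf q_n$. Near that port, the lanes are parallel segments at spacing $\delta$, traversed at speed comparable to one. Lemma 5 gives

$$\Lambda_0\le C\big(N+\log(1/\delta)\big)\le CN.\qquad∎$$

### 4.3. Proof of Theorem 2

We use two lemmas, proved at the end of this subsection. The first supplies the bends for the upper bound.

**Lemma 7.** *There is $c_0\in(0,1)$ with the following property. Let $\mathbf z_n=(\xi_n,\zeta_n)$, $n\le N$, be independent and uniform in $Q$. Let $\eta_n$ be measurable functions of the ordinates $\zeta_1,\dots,\zeta_N$, with $|\eta_n|\le c_0(\log N)/N$. Then, w.h.p., there is a Lipschitz function $\psi$ supported in $Q$ such that*

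$$\|\psi_{\xi\zeta}\|_\infty\le1,\qquad\|\psi_\xi\|_\infty\le N^{-0.55},\qquad\|\psi_\zeta\|_\infty\le N^{-0.25},$$

*and $|\psi(\mathbf z_n)-\eta_n|\le N^{-1}\log^{-5}N$ for all but $N/\log^3N$ indices.*

The second limits the information carried by a function with bounded mixed derivative. We write $\mathrm{KL}$ for relative entropy.

**Lemma 8.** *For each integer $\ell\ge1$, there is a probability measure $\Pi_\ell$ on $C([0,1]\times[-4,4])$ with the following property. If $F(\xi,u)=\int_0^\xi\int_{-4}^uf$ and $\|f\|_\infty\le C$, then some random function $F'$ satisfies*

$$\mathrm{KL}\big(\operatorname{Law}(F')\,\|\,\Pi_\ell\big)\le C\ell2^\ell,\qquad\sup_{\xi,u}\mathbb E|F'(\xi,u)-F(\xi,u)|^2\le C4^{-\ell}.$$

#### Upper bound

**Step 1: Bending.** Let $M=\lceil N/(c_0\log N)\rceil$. Assign to the $n$-th pair the lane $\ell_n=\frac25+\frac n{5N}$. For either point $(\xi,\zeta)$ of this pair, define its desired height by

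$$u^*=\frac{\lfloor M\zeta\rfloor+\ell_n}M .$$

Apply Lemma 7 in $Q$ and in $Q'$ with the displacements $u^*-\zeta$. Add the two resulting functions, and mollify at scale $N^{-0.55}$ in $\xi$ and $N^{-0.8}$ in $\zeta$. This changes the values by $O(N^{-1.05})$. The smooth function $\psi$ so obtained satisfies

$$|\psi_{\xi\xi}|+|\psi_{\xi\zeta}|+|\psi_\xi\psi_{\zeta\zeta}|\le C,\qquad|\psi|+|\nabla\psi|=o(1). \tag{4.8}$$

We call $u=\zeta+\psi(\xi,\zeta)$ the *height* of a point.

We may assume that the $2N$ heights are separated by $\delta=N^{-8}$. Indeed, the abscissae are $N^{-3}$-separated w.h.p. Add $t\,b(\xi)$ to $\psi$, where $b\in C_c^\infty(-1,2)$ is fixed and $b(\xi)=\xi$ on $[0,1]$. The values of $t$ that violate the separation have measure $O(N^{-3})$, so some $t\in[0,N^{-2}]$ works. This preserves (4.8).

Call a point *placed* if $M|u-u^*|\le\log^{-5}N$. All but $2N/\log^3N$ points are placed. Call an interval $[j/M,(j+1)/M)$ *bad* if it contains the height of an unplaced point, or the heights of two placed points whose lanes differ by less than $4\log^{-5}N$. The other intervals are *good*.

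A placed point has its height and its ordinate in the same interval. The expected number of pairs of points with ordinates in one interval and such close lanes is $O(N/\log^4N)$. Also, w.h.p. each interval contains at most $C\log N$ ordinates. Therefore, w.h.p. the set $\mathcal B$ of data heights in bad intervals satisfies

$$\#\mathcal B\le CN/\log^2N .$$

**Step 2: The return map.** Define the $1$-Lipschitz function

$$\omega(u)=\min\{1/M,\ \delta+\operatorname{dist}(u,\mathcal B)\}.$$

We construct an increasing function $\theta$ such that

$$\tfrac15\le\theta'\omega\le3,\qquad\theta(u)\equiv\ell_n\pmod1\ \text{ at both heights of the $n$-th pair}. \tag{4.9}$$

Consider consecutive data heights $u<u'$, with lanes $\ell,\ell'$.

If they lie in the same good interval, take $\theta$ affine on $[u,u']$ with increment $\ell'-\ell$. Its slope lies in $[2M/3,2M]$. Both heights are near the middle fifth of the interval, so $0.3/M\le\omega\le1/M$ between them.

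Otherwise, $X=\int_u^{u'}\omega^{-1}\ge1/2$. Indeed, either an endpoint belongs to $\mathcal B$ and $X\ge\log2$, or the endpoints lie in different good intervals and $u'-u\ge0.7/M$. Choose $X'\in[X,X+1)$ congruent to $\ell'-\ell$ modulo one, and set $\theta'=X'/(X\omega)$.

Outside the range of the data, set $\theta'=1/\omega$. A suitable additive constant now gives (4.9).

Let $H=\theta^{-1}(\theta+1)$. By (4.9), $\int_u^{H(u)}\omega^{-1}\le5$. Hence $0<H(u)-u\le5/M$, and $\omega(H(u))/\omega(u)\in[e^{-5},e^5]$. Since $H'=\theta'/(\theta'\circ H)$, the map $H$ is bi-Lipschitz with an absolute constant.

A positive iterate of $H$ takes the height of $\mathbf x_n$ to that of $\mathbf y_n$. The number of iterations is at most

$$3\int_{-1}^4\frac{du}{\omega}\le C\big(M+\#\mathcal B\,\log N\big)\le\frac{CN}{\log N}.$$

**Step 3: The spiral.** On the cylinder $(\mathbb R/6\mathbb Z)\times\mathbb R$, define a field with $\dot\xi=1$ as follows.

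- For $-1\le\xi\le2$, set $\dot\zeta=-\psi_\xi/(1+\psi_\zeta)$. This preserves the height.
- For $2\le\xi\le3$, use the trajectories $\zeta=(1-\chi(\xi))u+\chi(\xi)H(u)$, where $\chi$ is a fixed smooth monotone transition from $0$ to $1$, flat at both ends.
- For $3\le\xi\le5$, set $\dot\zeta=0$.

This field is bounded and $C$-Lipschitz, by (4.8) and the bounds on $H$. Transfer it to the plane by a fixed smooth embedding of $(\mathbb R/6\mathbb Z)\times[-1,4]$ that is the identity on $[0,1]\times[-1,4]$. Extend it by fact 3. It carries every $\mathbf x_n$ to $\mathbf y_n$ in time at most $CN/\log N$.

For heights in $[1.2,1.8]$, we have $M\le\theta'\le3M$. Fix an integer $k$ with $\theta^{-1}([k,k+1])\subset[1.4,1.6]$, and let $\mathbf q_n$ be the image of $(4,\theta^{-1}(k+\ell_n))$. It is at distance at least $c/(MN)$ from the other trajectories. Each trajectory spends time at most $Cr(1+Mr)$ within distance $r$ of these points. Lemma 5 gives $\Lambda_0\le CN/\log N$.

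#### Lower bound

Let $K$ be a large absolute constant. The constants in Steps 1–3 do not depend on $K$. Choose a power of two $h$ with

$$K\log N\le Nh^2<4K\log N .$$

To every $1$-Lipschitz field we associate tilings whose tiles its trajectories meet at a bounded rate. We then show that, w.h.p., every field has such a tiling that is $\varepsilon$-uniform.

**Step 1: Tiles along the flow.** Divide $Q$ and $Q'$ into dyadic squares of a fixed side $s_0\le\varepsilon/20$. Keep dividing a square of side $s$ into four while $s>h$ and the speed at its center is less than $1000s$. Each final square of side $h$ is one tile. Its enlargement is the concentric open square of side $2h$.

Let $S$ be a final square of side $s>h$. Rescale it to $[0,1]^2$, and order the axes so that $|V^{(1)}|\ge|V^{(2)}|$ at its center. Within rescaled distance $100$ of the center, trajectories are graphs. Their slope is bounded by $2$ and is $\frac1{100}$-Lipschitz in space.

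Write these graphs as $\zeta=Y(\xi,u)$, where $Y(0,u)=u$, $\xi\in[-1,2]$ and $u\in[-4,4]$. Then $\frac12\le Y_u\le2$ and $|Y_{\xi u}|\le1$. Thus

$$F(\xi,u)=\min\{1,u+4\}\,\big(Y(\xi,u)-u\big)$$

satisfies the hypothesis of Lemma 8. The graph through a point $\mathbf z=(\xi,\zeta)$ of $S$ has parameter $u(\mathbf z)\in[-2,3]$, given by

$$u(\mathbf z)=-3+\operatorname{length}\{v\in[-3,4]:v+F(\xi,v)\le\zeta\}. \tag{4.10}$$

Put $n_S=(s/h)^2\ge4$. Given a shift $\vartheta\in[0,1)$, divide $S$ into tiles according to the label $\lfloor n_Su(\mathbf z)+\vartheta\rfloor$. In the original coordinates, each tile has area at most $2h^2$. Enlarge it to the union of the graphs over $(-1,2)$ whose parameters lie in the concentric open interval of three times the length. All enlargements from $S$ lie within distance $10s$ of its center.

**Step 2: Counting tiles.** A trajectory of duration one meets at most $C$ enlargements. To see this, let $v$ be its initial speed, and suppose it meets an enlargement from a final square of side $s$. By fact 1 and the stopping rule, $s\le Cv$ unless $s=h$, and $v\le Cs$ unless $s=s_0$. Only boundedly many sizes can therefore occur. The trajectory has length at most $ev$, and there are boundedly many squares of side $s_0$. Hence boundedly many squares are involved.

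Now fix one with $s>h$. The direction turns by at most one radian, so the arc between any two visits to its enlargements has length at most $20s/\cos1$. This arc stays on a single graph, which meets at most three of the enlargements.

**Step 3: Uniformity.** Define a probability measure $\Pi$, independent of the data and the field, by making the following independent choices:

- a subdivision, with an ordering of the axes in each final square, uniformly among the at most $e^{Ch^{-2}}$ possibilities;
- a uniform shift $\vartheta$;
- for each square of side $s>h$, a function $F_S'$ with law $\Pi_{\ell_S}$, where $\ell_S=\log_2n_S+\ell_*$ and $\ell_*$ is a large absolute integer.

Each outcome defines a tiling, by using $F_S'$ in (4.10) in the final squares. Denote the resulting parameter by $u'$. There are at most $18h^{-2}=o(N)$ tiles. By (4.2), Fubini's theorem and Markov's inequality, w.h.p. the data satisfy

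$$\Pi\big(\text{the tiling is not }\varepsilon/2\text{-uniform}\big)\le e^{-\varepsilon^2N/6}. \tag{4.11}$$

Fix such data and any $1$-Lipschitz field. Define $\Pi'$ by using this field's subdivision and axes, a uniform shift, and independent approximations from Lemma 8 in its final squares. Keep the other choices as under $\Pi$. Since $\sum_Sn_S\le2h^{-2}$ over the final squares,

$$\mathrm{KL}(\Pi'\|\Pi)\le Ch^{-2}\log N\le CN/K .$$

If the conditions in (4.10) for $F$ and $F'$ disagree at $v$, then $|F'-F|(\xi,v)\ge|v-u(\mathbf z)|/2$. Therefore, at every point $\mathbf z\in S$,

$$\mathbb E_{\Pi'}|u'(\mathbf z)-u(\mathbf z)|\le\int_{\mathbb R}\min\{1,C4^{-\ell_S}v^{-2}\}\,dv\le C2^{-\ell_S}.$$

Averaging over the shift, the two labels of $\mathbf z$ differ with probability at most $C2^{-\ell_*}\le\varepsilon/16$.

Let $\mu$ be the sum of area on $Q\cup Q'$ and $N^{-1}\sum_n(\delta_{\mathbf x_n}+\delta_{\mathbf y_n})$. Its mass is $4$. Let $\mathcal E$ be the event that the labels differ on a set of $\mu$-measure at most $\varepsilon/2$. Markov's inequality gives $\Pi'(\mathcal E)\ge1/2$. The entropy inequality

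$$\mathrm{KL}(\Pi'\|\Pi)\ge\Pi'(\mathcal E)\log\frac1{\Pi(\mathcal E)}-\log2$$

then yields $\Pi(\mathcal E)\ge\frac14e^{-CN/K}$.

For large $K$, this exceeds the bound in (4.11). Some outcome in $\mathcal E$ therefore has an $\varepsilon/2$-uniform tiling. The tiling of Step 1 with the same shift is then $\varepsilon$-uniform. If the field interpolates in time $T$, Lemma 6 and Step 2 give $\varepsilon/(2h^2)\le C(1+T)$. With $K$ now fixed, $T\ge cN/\log N$. ∎

#### Proof of Lemma 7

**Step 1: A Riesz product.** Fix a power of two $\alpha$ and $m$ consecutive positive integers $j$ with $2^j\alpha\le1$. A rectangle of *level $j$* is a dyadic rectangle in $Q$ of width $2^{-j}$ and height $2^j\alpha$. Let $R_j(\mathbf z)$ be the one containing $\mathbf z$.

For any dyadic rectangle $R$, let $h_R$ be the product of the $\pm1$-valued Haar functions of its sides. Let $\tau$ be the $1$-periodic tent function with $\tau(0)=0$ and $\tau(1/2)=1$, and put

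$$\tau_j(\mathbf z)=\tau(2^j\xi)\,\tau\big(\zeta/(2^j\alpha)\big).$$

The double primitive of $h_R$ is supported in $R$ and bounded by $|R|/4$. For $R$ of level $j$, it equals $\alpha\tau_j/4$ on $R$.

Given $\lambda>0$ and coefficients $\beta_R\in[-1,1]$, define

$$G_j=\frac1{\sqrt m}\sum_{R\text{ of level }j}\beta_Rh_R,\qquad f=\frac{32\lambda}{\alpha\sqrt m}\operatorname{Im}\prod_j(1+\mathrm iG_j),\qquad\varphi=\int_0^\xi\!\!\int_0^\zeta f .$$

Every subproduct has modulus at most $\sqrt e$. Grouping terms by their smallest and largest indices gives

$$\prod_j(1+\mathrm iG_j)=1+\mathrm i\sum_jG_j-\sum_{j<j'}G_jG_{j'}\prod_{j<l<j'}(1+\mathrm iG_l).$$

On a dyadic rectangle $S$ of width $2^{-j'}$ and height $2^j\alpha$, the intermediate functions $G_l$ are constant. The term indexed by $(j,j')$ is therefore a multiple of $h_S$ there, with coefficient of modulus at most $\sqrt e/m$. Since $|S|=2^{j-j'}\alpha$, the double primitives of all these terms sum to $O(\alpha)$. We obtain

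$$
\varphi(\mathbf z)=\frac{8\lambda}m\sum_j\beta_{R_j(\mathbf z)}\tau_j(\mathbf z)+O\Big(\frac\lambda{\sqrt m}\Big),\qquad\|f\|_\infty\le\frac{64\lambda}{\alpha\sqrt m}. \tag{4.12}
$$

The expansion also shows that $\varphi$ vanishes on $\partial Q$, and that $\varphi(\mathbf z)$ depends only on the coefficients of rectangles containing $\mathbf z$. By cancellation of the Haar functions, $|\varphi_\xi|$ is at most $\|f\|_\infty$ times the largest rectangle height. Likewise, $|\varphi_\zeta|$ is at most $\|f\|_\infty$ times the largest width.

**Step 2: Iteration.** We apply Step 1 at stages $t=1,\dots,t_*$, where $t_*=\lceil7\log_2\log N\rceil$. Each stage uses new binary digits of the abscissae and halves a moment bound on the remaining error. Set

$$m_t=\Big\lfloor\frac{\log_2N}{100t^2}\Big\rfloor,\qquad g=\big\lceil\sqrt{\log N}\,\big\rceil,\qquad j_1=\lceil0.3\log_2N\rceil,\qquad j_{t+1}=j_t+m_t+g .$$

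Stage $t$ uses the levels $j_t\le j<j_t+m_t$. All levels are below $0.35\log_2N$.

We shall choose a large constant $K$, then a small constant $\kappa$, and finally $c_0$. Let $\alpha_t$ be the power of two for which $k_t:=N\alpha_t\in[\kappa m_t,2\kappa m_t)$, and put

$$\rho_t=2^{1-t}c_0\frac{\log N}N,\qquad\lambda_t=K\rho_t\sqrt{k_t},\qquad W_t=2^{j_t-g}\alpha_1 .$$

W.h.p., every dyadic interval of length $w\ge N^{-0.9}$ contains at most $2Nw$ ordinates. Condition on such ordinates. All rectangle heights and all $W_t$ exceed $N^{-0.9}$.

We construct residuals $r_n^t$, starting from $r_n^1=\eta_n$, with two properties:

- **(a)** $r_n^t$ depends only on the first $j_t$ digits of the abscissae of the points in the same dyadic horizontal strip of height $W_t$ as $\mathbf z_n$.
- **(b)** $\mathbb E\big[|r_n^t|^{10}\mid\xi_n\big]\le\rho_t^{10}$.

Let $\chi_j(\xi)$ equal $1$ if the binary digits $j+1$ and $j+2$ of $\xi$ differ, and $-1$ otherwise. Let $\operatorname{clip}$ denote projection onto $[-1,1]$. At stage $t$, set

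$$\tilde r_n=r_n^t\,\mathbf 1_{\{|r_n^t|\le\lambda_t/2\}},\qquad\beta_R=\operatorname{clip}\Big(\frac1{\lambda_t}\sum_{l:\,\mathbf z_l\in R}\tilde r_l\,\chi_j(\xi_l)\Big)\quad(R\text{ of level }j).$$

Let $\varphi_t$ be the resulting function from Step 1. Obtain $\bar{\mathbf z}_n$ from $\mathbf z_n$ by truncating its abscissa to $j_{t+1}$ digits, and define

$$D_n=\frac8{m_t}\sum_j\chi_j(\xi_n)\tau_j(\bar{\mathbf z}_n),\qquad r_n^{t+1}=\big(\tilde r_n-\varphi_t(\bar{\mathbf z}_n)\big)\mathbf 1_{\{|D_n-1|\le1/10\}} .$$

Property (a) is preserved, because the rectangles of this stage have height at most $W_{t+1}$ and only the first $j_{t+1}$ digits are used.

**Step 3: Contraction.** We prove (b) at stage $t+1$, omitting the index $t$ from the parameters. Fix $n$ and condition also on $\xi_n$. We may assume $|D_n-1|\le1/10$. Let $\mathcal F_j$ be generated by the first $j$ digits of the other abscissae. Write $R_j=R_j(\mathbf z_n)$ and $\beta_j=\beta_{R_j}$.

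Given $\mathcal F_{j+1}$, the signs $\chi_j(\xi_l)$, $l\ne n$, are independent and symmetric. Hence

$$S_j=\sum_{l\ne n,\ \mathbf z_l\in R_j}\tilde r_l\chi_j(\xi_l)\quad\text{is symmetric, with variance}\quad v_j=\sum_{l\ne n,\ \mathbf z_l\in R_j}\tilde r_l^{\,2}.$$

The function $b\mapsto\mathbb E[\operatorname{clip}(b+S_j/\lambda)\mid\mathcal F_{j+1}]$ is odd. Its derivative lies in $[0,1]$, and Chebyshev's inequality bounds it below by $1-4v_j/\lambda^2$ for $|b|\le1/2$. Thus

$$\lambda\,\mathbb E[\beta_j\mid\mathcal F_{j+1}]=\tilde r_n\chi_j(\xi_n)(1-e_j),\qquad0\le e_j\le\min\{1,4v_j/\lambda^2\}.$$

Since $\beta_j$ is $\mathcal F_{j+2}$-measurable, the variables $\beta_j-\mathbb E[\beta_j\mid\mathcal F_{j+1}]$ are bounded martingale differences. Azuma's inequality and (4.12) give, in the conditional $L^{10}$ norm,

$$\|r_n^{t+1}\|_{10}\le\frac\rho{10}+8\max_j\|\tilde r_ne_j\|_{10}+\frac{C\lambda}{\sqrt m}. \tag{4.13}$$

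To estimate the middle term, first consider the other points in the strip of $\mathbf z_n$. The probability that any of them belongs to $R_j$ is at most $2NW_t2^{-j}\le2k_12^{-g}$.

By (a), the contribution to $v_j$ of the remaining strips is independent of $\tilde r_n$. At most $2N2^j\alpha$ points have ordinates in the range of $R_j$. By (b), each of those in another strip contributes at most $2^{-j}\rho^2$ in expectation. Using $|\tilde r_n|\le\lambda$ and $e_j^{10}\le e_j$, we obtain

$$\mathbb E|\tilde r_ne_j|^{10}\le2k_12^{-g}\lambda^{10}+\frac{8k\rho^2}{\lambda^2}\rho^{10}\le\frac9{K^2}\rho^{10}.$$

The last inequality holds because $2^g$ exceeds every fixed power of $\log N$.

The right side of (4.13) is therefore at most

$$\rho\Big(\frac1{10}+8\Big(\frac9{K^2}\Big)^{1/10}+CK\sqrt\kappa\Big).$$

Choosing $K$ large and then $\kappa$ small makes this at most $\rho/2$. This proves (b).

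**Step 4: Conclusion.** Let $\psi=\sum_t\varphi_t$, extended by zero outside $Q$. By (4.12), the mixed derivatives $f_t$ satisfy

$$\sum_t\|f_t\|_\infty\le\sum_t\frac{64KN\rho_t}{\sqrt\kappa\,m_t}\le Cc_0\sum_tt^22^{-t}\le1$$

for small $c_0$. All rectangle heights are at most $N^{-0.55}$ and all widths are at most $N^{-0.25}$. This gives the three derivative bounds.

Call $n$ *exceptional* if either indicator in Step 2 vanishes at some stage, or if $|r_n^{t_*+1}|>\frac12N^{-1}\log^{-5}N$. By (b), the first indicator vanishes with probability at most $Ck_t^{-5}$. The final residual is too large with probability at most $C\log^{-10}N$.

The second indicator depends only on $\mathbf z_n$, so we estimate it without conditioning. For uniform $\mathbf z$, we have $\mathbb E[\chi_j\tau_j]=\frac14\cdot\frac12$. Thus $\mathbb ED_n=1+o(1)$. Changing one binary digit of either coordinate changes $D_n$ by $O(1/m_t)$. Outside a set of $O(m_t)$ digits, these changes vanish or decay geometrically. The bounded differences inequality gives

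$$\mathbb P(|D_n-1|>1/10)\le2e^{-cm_t}.$$

These probabilities sum, over all stages, to $o(\log^{-3}N)$. By Markov's inequality, w.h.p. at most $N/\log^3N$ indices are exceptional. For every other index, the residuals telescope. The total error from truncating abscissae is at most $\alpha_12^{-g}$, so

$$|\eta_n-\psi(\mathbf z_n)|\le|r_n^{t_*+1}|+\alpha_12^{-g}\le N^{-1}\log^{-5}N .\qquad∎$$

#### Proof of Lemma 8

Rescale the domain to the unit square, and expand $f$ in the orthonormal tensor Haar basis, including the constant factors. At most $4(i+1)2^i$ basis functions have support of area $2^{-i}$. Their double primitives are bounded by $2^{-i/2}$, and at most $4(i+1)$ of these are nonzero at any point.

Put $k=\ell2^\ell$. Let $\Pi_\ell$ be the law of the series of double primitives with independent centered Gaussian coefficients of variance $1/k$. This is a scaled Brownian sheet. Define $F'$ by the same series, with the coefficients of $f$ as means and with variance $k^{-1}\min\{1,4^{i-\ell}\}$ at area $2^{-i}$. Then

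$$\mathbb E|F'-F|^2\le\frac4k\sum_{i\ge0}(i+1)2^{-i}\min\{1,4^{i-\ell}\}\le C4^{-\ell}$$

at every point. The formula for Gaussian relative entropy gives

$$\mathrm{KL}\big(\operatorname{Law}(F')\|\Pi_\ell\big)\le\frac k2\|f\|_2^2+C\sum_{i<\ell}(i+1)2^i(\ell-i)\le Ck .\qquad∎$$

### 4.4. Proof of Theorem 3

Translations and dilations preserve $\mathcal W$. We may therefore assume that the data lie in $[-2,-1]^2$, replacing $\delta$ by $\delta/3$. Let $\eta=c_1\delta^2$ and $\tau=2\log(1/\eta)$, with $c_1$ a small absolute constant. Then $\tau\eta/\delta$ is as small as we wish.

**Step 1: A bottleneck.** Given $g_1,\dots,g_N\in[\eta/2,3\eta]$, let $g$ equal $g_n$ within distance $\delta/3$ of $x_n^{(1)}$. Interpolate linearly between these intervals, and extend by constants. Consider

$$\dot x^{(1)}=2\sigma(x^{(2)}),\qquad\dot x^{(2)}=\sigma(x^{(2)})+\sigma(-x^{(2)})+g(x^{(1)}). \tag{4.14}$$

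This field uses $2N+1$ neurons. Since $N\le2/\delta$, it satisfies $\sum_i|\mathbf w_i||\mathbf a_i|\le C+CN\eta/\delta\le C$.

The point $\mathbf x_n$ rises vertically to the axis in time $\log(1+|x_n^{(2)}|/g_n)$. It then reaches ordinate $\delta/6$ in additional time $\log(1+\delta/(6g_n))$, because its abscissa moves by at most $\delta/3$ in the meantime. These two times sum to less than $\tau$. Afterwards, $\frac d{dt}\log x^{(2)}=1+O(\eta/\delta)$. Its position $\mathbf P_n$ at time $\tau$ therefore satisfies

$$P_n^{(2)}=\frac{g_n^2}{\eta^2|x_n^{(2)}|}\big(1+O(\tau\eta/\delta)\big),\qquad P_n^{(1)}-2P_n^{(2)}=x_n^{(1)}+O(\tau\eta).$$

**Step 2: Meeting halfway.** Apply the same construction to the targets, with the coordinates exchanged and parameters $g_n'$. Let $\mathbf R_n$ be the resulting positions, and put $\mathbf d_n=\mathbf P_n-\mathbf R_n$. Then

$$E_n:=d_n^{(2)}-2d_n^{(1)}=-3P_n^{(2)}-2x_n^{(1)}-y_n^{(2)}+O(\tau\eta).$$

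Here $-2x_n^{(1)}-y_n^{(2)}\in[3,6]$. If $g_n=\eta/2$, then $P_n^{(2)}\le1/2$ and $E_n>0$. If $g_n=3\eta$, then $P_n^{(2)}\ge4$ and $E_n<0$. These signs do not depend on the other parameters. By symmetry, $E_n':=2d_n^{(2)}-d_n^{(1)}$ has the same property with respect to $g_n'$.

The Poincaré–Miranda theorem gives parameters for which all $E_n$ and $E_n'$ vanish. Thus $\mathbf P_n=\mathbf R_n$ for every $n$. Running (4.14) for time $\tau$, and then the negative of the second field for time $\tau$, interpolates $\mathcal D$. After rescaling time to $(0,T)$, we have $\mathcal W\le C\tau\le C\log(1/\delta)$.

**Step 3: Random data.** In both models, the separation hypothesis holds w.h.p. with $\delta=N^{-3}$. This gives the upper bound.

For the lower bound, the two closest inputs are at distance at most $CN^{-1/2}$. Their targets are independent of this selection, so w.h.p. they are at distance at least $N^{-1/4}$. Grönwall's inequality gives $\Lambda_L\ge\frac14\log N-C$ for every $L$. ∎

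## References

1. A. Álvarez-López, A. Hadj Slimane, E. Zuazua, Interplay between depth and width for interpolation in neural ODEs, *Neural Networks* 180 (2024); arXiv:2401.09902.
2. A. Álvarez-López, L. Liverani, E. Zuazua, Constructive interpolation and generalization rates for neural ODEs: a control perspective, arXiv:2606.00469 (2026).
3. R. T. Q. Chen, Y. Rubanova, J. Bettencourt, D. Duvenaud, Neural ordinary differential equations, *NeurIPS* (2018).
4. T. Gordon, The minimum bends in a polyline drawing with fixed vertex locations, arXiv:1406.3860 (2014).
5. G. Halász, On Roth's method in the theory of irregularities of point distributions, in *Recent Progress in Analytic Number Theory*, vol. 2, Academic Press (1981).
6. P. Hartman, *Ordinary Differential Equations*, Wiley (1964).
7. J. Kuelbs, W. V. Li, Metric entropy and the small ball problem for Gaussian measures, *J. Funct. Anal.* 116 (1993).
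8. J. R. Lee, Separators in region intersection graphs, *ITCS* (2017); arXiv:1608.01612.
9. T. M. Liebling, F. Margot, D. Müller, A. Prodon, L. Stauffer, Disjoint paths in the plane, *ORSA J. Comput.* 7 (1995).
10. Q. Liu, Q. Lü, E. Zuazua, Autonomous flows: exact finite interpolation and uniform approximation obstructions, arXiv:2609.14002 (2026).
11. D. A. McAllester, PAC-Bayesian model averaging, *COLT* (1999).
12. J. Pach, R. Wenger, Embedding planar graphs at fixed vertex locations, *Graphs Combin.* 17 (2001), 717–728.
13. D. Ruiz-Balet, E. Zuazua, Neural ODE control for classification, approximation, and transport, *SIAM Rev.* 65 (2023).
14. M. Talagrand, The small ball problem for the Brownian sheet, *Ann. Probab.* 22 (1994).
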